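\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cadv}{\mathcal{C}^{\mathrm{adv}}}

\title{\LARGE\bf Deterring Rational Insiders with Unknown Switching Intentions:\\
The Minimax Rate in Linear--Quadratic Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insider shares control of a plant with a decision maker (DM) but optimizes a private objective that may switch over time. Learning-based mitigation seeks the best reply to the insider's current policy. We ask how closely the DM can approach the cooperative optimum itself when the insider anticipates the defense. We consider a linear--quadratic team with a known plant and nondegenerate Brownian noise. The DM commits to a policy, observes only the state, and makes no payments. The insider observes the state and the DM's input, and best responds for a strictly convex quadratic objective. This objective moves in a known compact set with nonempty interior, with dwell time $\omega$ and total variation at most $V$ over a horizon $T$. For $1\le V\le T/\omega$ and $T/V$ large, we prove that the minimax excess of the team cost over the cooperative optimum has the order
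\[
\frac{T}{\omega}\log\Big(1+\omega\,(V/T)^{2/3}\Big).
\]
This is $\log T$ for a fixed intention and $V^{2/3}T^{1/3}$ without a dwell time. The rate is attained by an integral audit with bounded sanctions, which estimates neither the objective nor the switching instants. The lower bound holds for all causal randomized policies. In contrast, a DM that converges to its team-cost best reply to each fixed linear insider policy loses order $T$ against almost every fixed intention.
\end{abstract}

\section{INTRODUCTION}

A cooperative control design relies on every member of the team to apply the input assigned to it. An insider uses its share of the actuation for a purpose of its own. A following vehicle may prefer a shorter gap than a lane change requires, and a person carrying a load with a robot may prefer to save effort. Such preferences are private and can change during the task. Disturbances make the resulting deviations hard to tell from chance.

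Xu, Chen, Parisini and Malikopoulos~\cite{xu25} model this threat by a two-player team game, in which the insider minimizes a private quadratic cost with a penalty for departing from the team policy. Xu, Chen, Jiang, Parisini and Malikopoulos~\cite{xu26} let the intention switch, subject to a dwell time and a bound on the jumps. Their decision maker (DM) periodically relearns an optimal reply to the active mode. Related methods stabilize unknown switched systems~\cite{rotulo} or bound the regret under abrupt changes~\cite{luo,piece}. All of these treat the modes as given. In particular, the insider of~\cite{xu25,xu26} best responds to the nominal team strategy and does not react to the mitigation. The damage that remains under the best reply is accepted as part of the benchmark.

An optimizing insider can also be influenced. Incentive strategies lead a follower to the team optimum when its cost is known and its action can be observed or reconstructed~\cite{basar,ho}. Recent versions use $Q$-learning~\cite{shen}, adapt payments to unknown costs~\cite{zhang}, or learn a private type under a budget on manipulation~\cite{guclu}. For hidden actions, Radner's review strategies~\cite{radner} approach efficiency through statistical tests and punishment phases, and Sugaya and Wolitzky~\cite{sugaya} determine convergence rates when payoffs are known. Quotas~\cite{jackson} and calibrated contracts~\cite{chassang} cope with private information, using observed reports and monetary transfers, respectively. The insider problem combines hidden actions, an unknown switching objective, shared dynamics and the absence of transfers. To our knowledge, no optimal rate was known for this combination.

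In this paper, we determine that rate for the linear--quadratic game of~\cite{xu26}, with Brownian noise added and with the insider best responding to the policy that the DM actually uses. The DM knows the plant and can commit. Performance is measured against the cost of a fully cooperative team. We first show that converging to a best reply leaves a loss linear in the horizon (Proposition~\ref{prop:learn}). We then give an audit policy whose loss has the order stated in the abstract (Theorem~\ref{thm:upper}), and prove that no policy does better by more than a constant factor (Theorem~\ref{thm:lower}). The lower bound holds even if the switching instants are known and only the insider's reference state is private.

The alternation of reviews and sanctions, and the comparison of a best response with one compliant strategy, go back to~\cite{radner}. Two further ingredients give the sharp rate. One matrix-valued integrator records the benefit of cheating for every quadratic objective at once. For the lower bound, the insider correlates its intention with the noise without changing the average law of the DM's observations, much as the informed trader does in~\cite{kyle}. This forces curvature on the insider's value function under any policy.

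Section~II sets up the game. Section~III develops the policy and proves both bounds. Section~IV specializes them to a lane change, and Section~V concludes.

\section{The Team Game Model}

\textbf{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise norms, and $\langle X,Y\rangle=\tr(X^\top Y)$. The pseudoinverse of $B$ is $B^+$, and $\varphi=\varphi(x)=[x;1]\in\mathbb R^{n+1}$. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the plant, the team weights, and the set $\Theta$ and vector $v_0$ introduced below. The \emph{drift} of a process is the $dt$ coefficient in its It\^o differential.

\subsection{Cooperative Model}

Place the team's reference equilibrium at the origin and consider
\begin{equation}\label{eq:plant}
dx=(Ax+B_1u_1+B_2u_2)\,dt+dW,\qquad x(0)=0 .
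\end{equation}
Here $u_1$ is the input of the DM, $u_2\in\mathbb R^m$ is that of the insider, and $W$ is a standard Brownian motion in $\mathbb R^n$. Any nonsingular noise covariance reduces to this case by a change of coordinates.

\begin{assumption}\label{ass:plant}
The pair $(A,[B_1\ B_2])$ is stabilizable, $B_1\ne0$, and $B_2$ has full column rank. These matrices and the team weights $Q_c,R_1,R_2\succ0$ are known to both players.
\end{assumption}

Let $P\succ0$ be the stabilizing solution of the team's algebraic Riccati equation. The team-optimal inputs are $u_i^*=-K_ix$ with $K_i=R_i^{-1}B_i^\top P$, and $A_c=A-B_1K_1-B_2K_2$ is Hurwitz. In terms of the deviations $v=u_1+K_1x$ and $e=u_2+K_2x$,
\begin{equation}\label{eq:dev}
dx=(A_cx+B_1v+B_2e)\,dt+dW .
\end{equation}
Completion of squares gives the team cost
\[
\E\Big[\int_0^T\!\big(x^\top Q_cx+u_1^\top R_1u_1+u_2^\top R_2u_2\big)dt+x(T)^\top Px(T)\Big]=T\tr P+\cD,
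\]
where
\begin{equation}\label{eq:loss}
\cD=\E\int_0^T\big(v^\top R_1v+e^\top R_2e\big)\,dt .
\end{equation}
Thus $T\tr P$ is the cooperative optimum. We call $\cD$ the \emph{loss}. It counts both the insider's deviations and the DM's countermeasures.

Let $x^0$ solve \eqref{eq:dev} with $v=0$, $e=0$ and the same $W$. Since $A_c$ is Hurwitz,
\begin{equation}\label{eq:iss}
\E|x^0(t)|^2\le C,\qquad
\E|x(t)-x^0(t)|^2\le C\int_0^t\exp(-c(t-t'))\,\E\big(|v(t')|^2+|e(t')|^2\big)\,dt' .
\end{equation}

\subsection{Switching Intentions and Rational Responses}

Following~\cite{xu25,xu26}, an \emph{intention} is a tuple $\theta=(x_a,Q_a,R_a,\rho)$ with running cost
\[
\ell_\theta(x,e)=(x-x_a)^\top Q_a(x-x_a)+(e-K_2x)^\top R_a(e-K_2x)+\rho|e|^2 .
\]
The three terms are the private goal, the insider's effort and the disciplinary risk.

\begin{assumption}\label{ass:types}
Intentions lie in a known compact set $\Theta$ with nonempty interior, on which $Q_a,R_a$ are symmetric positive definite and $\rho\ge0$.
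\end{assumption}

In particular, $\ell_\theta\ge c(|x|^2+|e|^2)-C$ on $\Theta$. Fix a norm $\|\cdot\|$ in which $\Theta$ has diameter at most one. A \emph{schedule} takes the value $\theta(t)=\theta_j\in\Theta$ on $[t_j,t_{j+1})$, where $0=t_0<\dots<t_{J+1}=T$. Let $\mathcal S(T,\omega,V)$ be the set of schedules with
\[
t_{j+1}-t_j\ge\omega\quad(0\le j\le J),\qquad \sum_{j=1}^J\|\theta_j-\theta_{j-1}\|\le V .
\]
The variation cannot exceed $T/\omega$. The DM knows $T$, $\omega>0$ and $V$, but not the schedule.

A \emph{policy} specifies $u_1$ as a nonanticipative functional of the state path and a private random seed. A \emph{response} to it specifies $u_2$ as a nonanticipative functional of $(x,u_1)$ and an independent seed, together with a weak solution of \eqref{eq:plant} for which $\E\int_0^T(|x|^2+|e|^2)dt<\infty$. Both seeds are drawn at time zero. We consider only policies that admit a response. The insider knows the policy and its own schedule, and its cost is
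\[
\Cadv=\E\int_0^T\ell_{\theta(t)}(x,e)\,dt .
\]

\begin{definition}
A response is \emph{$\varepsilon$-best} if its cost $\Cadv$ is within $\varepsilon$ of the infimum over all responses to the same policy.
\end{definition}

Such responses exist for every $\varepsilon>0$. Our question is how small a loss one policy can secure against them, uniformly over $\mathcal S(T,\omega,V)$. The answer will be expressed through
\begin{equation}\label{eq:rate}
q=\omega\,(V/T)^{2/3},\qquad \cR=\frac T\omega\log(1+q)\le V^{2/3}T^{1/3},
\end{equation}
in the range
\begin{equation}\label{eq:range}
1\le V\le T/\omega,\qquad T\ge C_0V,
\end{equation}
where $C_0$ is a sufficiently large constant.

\section{Audit-Based Deterrence}

Assumptions~\ref{ass:plant} and~\ref{ass:types} are in force throughout this section.

\subsection{Incentives of the Insider}

We begin with the reason why learning a best reply is not enough. For $s$ near zero, consider the insider policy $u_2=-(1-s)K_2x$, which scales its assigned effort. Call a family of policies, one for each $T$, \emph{accommodating} if each of these insider policies gives a response with
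\[
\E\int_0^T|u_1+K_1(s)x|^2dt=o(T),
\]
where $K_1(\cdot)$ is differentiable at $0$ and $K_1(0)=K_1$. The nominal policy is accommodating. So is any learner that converges in this sense to the best reply for the team cost, because stabilizing Riccati solutions depend smoothly on the data. The next result is analogous to the exploitability of no-regret learners in repeated games~\cite{deng}.

\begin{proposition}\label{prop:learn}
Fix an accommodating family. For almost every constant intention $\theta\in\Theta$, every sequence of $o(T)$-best responses satisfies $\liminf_{T\to\infty}\cD/T>0$.
\end{proposition}

\begin{proof}
For small $s$, the matrix $A-B_1K_1(s)-(1-s)B_2K_2$ is Hurwitz. Its stationary covariance $\Sigma(s)\succ0$ is differentiable at $0$. The scaled policy costs the insider $T\bar\ell(s)+o(T)$, where
\[
\bar\ell(s)=x_a^\top Q_ax_a+\tr\big[\big(Q_a+(1-s)^2K_2^\top R_aK_2+\rho s^2K_2^\top K_2\big)\Sigma(s)\big].
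\]
Hence
\[
\bar\ell'(0)=\tr\big[(Q_a+K_2^\top R_aK_2)\Sigma'(0)\big]-2\tr\big[K_2^\top R_aK_2\Sigma(0)\big].
\]
This is a nonzero linear function of $(Q_a,R_a)$. Indeed, it depends on $Q_a$ if $\Sigma'(0)\ne0$, and otherwise it is negative because $K_2\neq0$. For almost every $\theta$, some small $s$ therefore has $\bar\ell(s)<\bar\ell(0)$.

On the other hand, convexity of $\ell_\theta$ at $(x^0,0)$ and \eqref{eq:iss} show that every response satisfies $\Cadv\ge T\bar\ell(0)-C-C\sqrt{T\cD}$. An $o(T)$-best response has $\Cadv\le T\bar\ell(s)+o(T)$, and the claim follows.
\end{proof}

We next identify what the insider gains by deviating. Let $\cL=(A_cx)^\top\nabla+\frac12\tr\nabla^2$ be the generator of $x^0$. Suppose that a polynomial of degree at most two has mean zero under the invariant law of $x^0$. Then it equals $\cL\chi$ for a unique polynomial $\chi$ of degree at most two with $\chi(0)=0$, and $\chi$ depends linearly on it. This follows by solving a Lyapunov equation and inverting $A_c$.

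Let $\lambda_\theta$ be the invariant mean of $\ell_\theta(\cdot,0)$. Define the polynomial $h_\theta$ and the matrices $G_\theta\in\mathbb R^{m\times(n+1)}$ and $R_\theta$ by
\[
\cL h_\theta=\lambda_\theta-\ell_\theta(\cdot,0),\qquad
G_\theta\varphi(x)=B_2^\top\nabla h_\theta(x)-2R_aK_2x,\qquad R_\theta=R_a+\rho I_m .
\]
The coefficients of $h_\theta$ and $G_\theta$ are polynomial in $\theta$, so they are bounded and Lipschitz on $\Theta$.

While $v=0$, the DM can compute the \emph{ledger} $S\in\mathbb R^{m\times(n+1)}$ from
\begin{equation}\label{eq:ledger}
dS=B_2^+(dx-A_cx\,dt)\,\varphi^\top=(e\,dt+B_2^+dW)\,\varphi^\top .
\end{equation}
This It\^o integral can be realized as a functional of the state path~\cite{karandikar}.

\begin{lemma}\label{lem:price}
While $v=0$ and the intention equals $\theta$,
\[
(\ell_\theta-\lambda_\theta)\,dt=e^\top R_\theta e\,dt+\langle G_\theta,dS\rangle-dh_\theta(x)+dM,
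\]
where $M$ is an integral against $W$ whose integrand is bounded by $C|\varphi|$.
\end{lemma}

\begin{proof}
We have $\ell_\theta(x,e)=\ell_\theta(x,0)-2e^\top R_aK_2x+e^\top R_\theta e$. The drift of $h_\theta(x)$ is $\lambda_\theta-\ell_\theta(x,0)+e^\top B_2^\top\nabla h_\theta$, and the drift of $\langle G_\theta,S\rangle$ is $e^\top G_\theta\varphi$. Combine these three identities.
\end{proof}

Up to boundary terms, every intention thus profits only by moving the same observable matrix $S$. The intention merely sets the price $G_\theta$. The DM can limit this profit by confining $S$, without knowing the price.

\subsection{Deterrence Method}

Fix any input direction $v_0$ with $|B_1v_0|=1$, and set
\begin{equation}\label{eq:param}
w=\max\big\{\sqrt\omega,\ (T/V)^{1/3}\big\},\qquad H=\lceil k_0\log w\rceil .
\end{equation}
The policy is Algorithm~\ref{alg}. Its constants $\kappa$ and $k_0$ are chosen in Lemmas~\ref{lem:floor} and~\ref{lem:moments}. The constant $C_0$ is chosen last. Since $w\ge C_0^{1/3}$, we may assume that $H$ exceeds any fixed constant and that $H\le w/2$.

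\begin{algorithm}[h]
\caption{Integral audit with bounded sanctions}\label{alg}
\begin{algorithmic}[1]
\STATE Set $S=0$.
\STATE \textbf{Review:} Apply $u_1=-K_1x$ and update $S$ by \eqref{eq:ledger}, until $|S|_\infty=w$ or $|x|^2\ge H$. This time is a \emph{trigger}. It may be immediate.
\STATE Move every entry of $S$ that has modulus $w$ toward zero by $H$.
\STATE \textbf{Sanction:} For $H$ time units, freeze $S$ and apply $u_1=-K_1x+\kappa v_0$.
\STATE Return to step 2.
\end{algorithmic}
\end{algorithm}

Let $N=N_S+N_x\le T/H+1$ be the number of triggers in $[0,T)$, where $N_S$ counts those with $|S|_\infty=w$. The symbols $\int_{\rm rev}$ and $\int_{\rm san}$ denote time integrals over reviews and sanctions. If a switch and a trigger coincide, we process the switch first.

For a schedule in $\mathcal S(T,\omega,V)$, put $\Gamma_j=G_{\theta_j}-G_{\theta_{j-1}}$ for $1\le j\le J$, and $\Gamma_{J+1}=-G_{\theta_J}$. Then $\sum_j|\Gamma_j|_1\le CV$, since $V\ge1$. Define
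\[
\mathcal C_*=\int_0^T\lambda_{\theta(t)}dt-w\sum_{j=1}^{J+1}|\Gamma_j|_1,\qquad
\mathcal G=\sum_{j=1}^{J+1}\E\big[w|\Gamma_j|_1-\langle\Gamma_j,S(t_j)\rangle\big].
\]
The number $\mathcal C_*$ does not depend on the response. Because $|S|_\infty\le w$, we have $\mathcal G\ge0$. It measures the profit that the ledger permits but the insider fails to collect.

\begin{lemma}\label{lem:floor}
Every response to Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:account}
\Cadv=\mathcal C_*+\mathcal G+\E\int_{\rm rev}e^\top R_\theta e+\E\int_{\rm san}(\ell_\theta-\lambda_\theta)+O\big(H(V+\E N)\big),
\end{equation}
with an implied constant independent of $\kappa$. If $\kappa$ is a sufficiently large constant, then
\begin{equation}\label{eq:floor}
\Cadv\ge\mathcal C_*+c\,\cD-CHV .
\end{equation}
\end{lemma}

\begin{proof}
Cut the reviews of positive length at the switching instants, and sum Lemma~\ref{lem:price} over the pieces. On these pieces $|x|^2\le H$, so the martingale term has mean zero.

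The terms in $h_\theta$ telescope within each review. They leave at most $2(N+1)$ endpoint values of size $O(H)$, and a term $O(H\|\theta_j-\theta_{j-1}\|)$ for each switch. Outside reviews, $S$ changes only in step 3. The ledger terms therefore sum to
\[
\sum_{j=0}^J\langle G_{\theta_j},S(t_{j+1})-S(t_j)\rangle+O(HN)
=-\sum_{j=1}^{J+1}\langle\Gamma_j,S(t_j)\rangle+O(HN).
\]
This proves \eqref{eq:account}.

Whether a sanction will be completed by time $T$ is known when it starts. Divide each completed sanction into $H$ unit intervals $[\tau,\tau+1]$, and let $\psi(t)=6(t-\tau)(\tau+1-t)$. Integrate $d(\psi x)$ over such an interval and take the conditional expectation $\E_\tau$ at the stopping time $\tau$. Since $\int\psi=1$,
\[
\kappa B_1v_0=-\E_\tau\int_\tau^{\tau+1}\big(\dot\psi\,x+\psi A_cx+\psi B_2e\big)dt .
\]
Hence $\E_\tau\int_\tau^{\tau+1}(|x|^2+|e|^2)dt\ge c\kappa^2$, whatever the insider does. At most one sanction is incomplete, so
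\[
\E\int_{\rm san}(|x|^2+|e|^2)\ge c\kappa^2H(\E N-1).
\]
Using $\ell_\theta-\lambda_\theta\ge c(|x|^2+|e|^2)-C$, we obtain
\[
\E\int_{\rm san}(\ell_\theta-\lambda_\theta)\ge c\,\E\int_{\rm san}|e|^2+c\kappa^2H(\E N-1)-CH\,\E N,
\]
with $c,C$ independent of $\kappa$. Insert this into \eqref{eq:account}, and fix $\kappa$ so that the total coefficient of $H\,\E N$ is at least one. Since $\int_0^T|v|^2dt\le\kappa^2|v_0|^2HN$, inequality \eqref{eq:floor} follows.
\end{proof}

From now on $\kappa$ is fixed. By \eqref{eq:floor}, it suffices to find one response whose cost is close to $\mathcal C_*$. We first control the state under small deviations. Let $A_c^\top\Pi+\Pi A_c=-I_n$ and $\Psi(x)=\exp(\nu x^\top\Pi x)$, where $\nu>0$ is small.

\begin{lemma}\label{lem:moments}
There are constants $\nu,\sigma_0,k_0>0$ with the following property. Suppose that a response satisfies $|e|\le\sigma_0|\varphi|$ in reviews and $e=0$ in sanctions. Then the drift of $\Psi(x)$ is at most $C-c|\varphi|^2\Psi$, and
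\[
\sup_t\E|\varphi|^2\le C,\qquad H\,\E N_x\le CT/w^2,\qquad \E\int_{\rm san}|\varphi|^2\le CH\,\E N .
\]
\end{lemma}

\begin{proof}
The drift of $\Psi$ equals
\[
\nu\Psi\big[-|x|^2+\tr\Pi+2\nu|\Pi x|^2+2x^\top\Pi(B_1v+B_2e)\big].
\]
As $v$ is bounded, the bracket is at most $C-|x|^2/2$ for small $\nu$ and $\sigma_0$. This gives the drift bound. Localization and Fatou's lemma then give $\sup_t\E\Psi\le C$, and $|\varphi|^2\le C\Psi$ gives the first estimate.

On $[k,k+1]$, the process $\Psi(x(t))+C(k+1-t)$ is a nonnegative supermartingale. The probability that $|x|^2$ reaches $H$ there is thus at most $C\exp(-cH)$. Each interval $[k,k+1)$ contains at most one trigger, so $\E N_x\le CT\exp(-cH)$. The second estimate follows by taking $ck_0\ge3$.

Each maximal run of consecutive sanctions starts with $|x|^2\le H$. During the run, the drift of $x^\top\Pi x$ is at most $C-|x|^2/2$. Integrating over all runs proves the last estimate.
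\end{proof}

The response constructed next keeps the ledger in a moving tube. Near a switch the tube narrows and approaches the corner of the box that the insider prefers. The feedback is a saturated form of the drift of Brownian motion conditioned to stay in an interval~\cite{knight}. At each instant the insider can move $S$ only along matrices $e\varphi^\top$. We recover the other directions by averaging over $x$, using a perturbed Lyapunov function~\cite{kushner}.

\begin{lemma}\label{lem:comply}
Under \eqref{eq:range}, we have $HV\le C\cR$. Moreover, for each schedule in $\mathcal S(T,\omega,V)$ there is a response that satisfies the hypothesis of Lemma~\ref{lem:moments} and
\[
\E\int_0^T|e|^2dt+H\,\E N+\mathcal G\le C\cR .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the tube.} We define a radius $r_t\in[r,w/2]$ with $r\ge H$, a center $\bar S_t$ and a weight $\mu_t\in[1,2]$. Write $\mathcal I=\int_0^Tr_t^{-2}dt$, and note that $\mathcal I\ge 4T/w^2\ge4$.

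If $q\le1$, take $r_t=r=w/2$, $\bar S_t=0$ and $\mu_t=1$. Here $w=(T/V)^{1/3}$, so $T/w^2=Vw=qT/\omega\le C\cR$.

If $q>1$, then $w^2=\omega$. Put $\Delta=V\omega/T\le1$, so that $w\Delta=q^{3/2}$. Let $t_{j(t)}$ be a point of $\{t_1,\dots,t_{J+1}\}$ nearest to $t$, and set
\[
r=\min\Big\{\frac w2,\ H+\frac1\Delta\Big\},\quad
r_t=\min\Big\{\frac w2,\ \sqrt{r^2+|t-t_{j(t)}|}\Big\},\quad
\bar S_t=(w-2r_t)\operatorname{sgn}\Gamma_{j(t)},
\]
with the sign taken entrywise. By the dwell-time condition, $\bar S_t$ vanishes at $t=0$ and near the times at which $j(t)$ changes. On $[t_j,t_{j+1})$, let $\mu_t$ increase linearly from $1$ to $2$. Since $J+1\le T/\omega$,
\[
\mathcal I\le\frac{4T}{w^2}+4(J+1)\log\frac w{2r}\le\frac{4T}\omega\big(1+\log(w\Delta)\big),\qquad
Vr\le\frac T\omega(\Delta H+1).
\]
Also $\Delta H\le C\Delta\log w\le C(1+\log(w\Delta))$.

In both cases, therefore,
\begin{equation}\label{eq:budget}
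\mathcal I+Vr\le C\cR,\qquad |\dot r_t|\le 1/r_t,\qquad |\dot{\bar S}_t|_\infty\le1/r_t,\qquad 0\le\dot\mu_t\le w^{-2},
\end{equation}
where the derivatives exist except at finitely many times. In particular $HV\le C\cR$.

\emph{Step 2: the feedback.} Let $\sigma\in(0,1)$ be a small constant. Until it is fixed in Step 4, the constants $c,C$ do not depend on it. We may assume $r\ge\sigma^{-2}$. Fix a smooth, odd, nondecreasing function $\vartheta$ with $\vartheta(\xi)=\xi$ on $[0,\frac12]$ and $\vartheta=1$ on $[2,\infty)$. For $\varrho\ge\sigma^{-2}$, define
\[
g(y,\varrho)=\begin{cases}\sigma\vartheta(\xi),\ \ \xi=\dfrac{\tan(\pi y/2\varrho)}{\sigma^2\varrho},&|y|<\varrho,\\[2mm]
\sigma\operatorname{sgn}y,&|y|\ge\varrho,\end{cases}
\qquad f(y,\varrho)=\int_0^yg(y',\varrho)\,dy' .
\]
Both functions are smooth, and $\sigma(|y|-\varrho)_+\le f\le|y||g|$. Direct differentiation gives
\[
\xi_y=\tfrac\pi2\big((\sigma\varrho)^{-2}+\sigma^2\xi^2\big),\qquad
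\xi_{yy}=\pi\sigma^2\xi\xi_y,\qquad
\xi_\varrho=-(\xi+y\xi_y)/\varrho .
\]
The derivatives of $g$ vanish unless $|y|<\varrho$ and $|\xi|\le2$, and there $\sigma|\xi|\le4|g|$. It follows that $|g_\varrho|\le C|g|/\varrho+g_y$, and hence
\begin{equation}\label{eq:g}
|g_y|+|g_{yy}|+|g_\varrho|\le C\sigma\big(g^2+(\sigma\varrho)^{-2}\big),\qquad |f_\varrho|\le C|g| .
\end{equation}
The last bound uses that $|g|$ increases with $|y|$.

With $D=S-\bar S_t$, define the following functions of $(t,S)$:
\[
U=\sum_{i,k}f(D_{ik},r_t),\qquad F=\nabla_SU,\qquad a=|F|^2+(\sigma r_t)^{-2}.
\]
Then $a\le C\sigma^2$, $|F|/r_t\le\sigma a$ and $U\le Cw|F|$. Together with \eqref{eq:budget} and \eqref{eq:g}, this gives
\begin{equation}\label{eq:slow}
|\partial_t(\mu U)|+|\nabla_S^2U|\le C\sigma a,\qquad
|\partial_t\Xi|+|\nabla_S\Xi|+|\nabla_S^2\Xi|\le C\sigma a\quad\text{for }\Xi\in\{a,F^\top F\}.
\end{equation}

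The insider plays $e=-F\varphi$ in reviews and $e=0$ in sanctions. Between changes of phase, the equation for $(x,S)$ has locally Lipschitz coefficients of linear growth, so this defines a response. For small $\sigma$ it satisfies the hypothesis of Lemma~\ref{lem:moments}.

\emph{Step 3: drift estimates.} Let $\Sigma_\varphi\succ0$ be the invariant mean of $\varphi\varphi^\top$. For a symmetric matrix $\Xi$, let $\chi(\Xi,\cdot)$ be the polynomial with
\[
\cL\chi=\varphi^\top\Xi\varphi-\tr(\Xi\Sigma_\varphi),\qquad \chi(\Xi,0)=0 .
\]
It is linear in $\Xi$, with $|\chi|\le C|\Xi||\varphi|^2$ and $|\nabla_x\chi|\le C|\Xi||\varphi|$. Set
\[
Z=\mu U+\chi(F^\top F,x)+\sqrt\sigma\,a\,\Psi(x).
\]
In a review, $S$ has drift $O(\sigma|\varphi|^2)$ and diffusion coefficient $O(|\varphi|)$. Also $|\nabla\Psi|\le C|\varphi|\Psi$. By It\^o's formula, \eqref{eq:slow} and Lemma~\ref{lem:moments}, the drifts of the three terms of $Z$ are at most
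\begin{gather*}
-|F\varphi|^2+C\sigma a|\varphi|^2,\qquad
|F\varphi|^2-c|F|^2+C\sigma a|\varphi|^4,\\
\sqrt\sigma\,a\big(C-c|\varphi|^2\Psi+C\sigma|\varphi|^2\Psi\big),
\end{gather*}
respectively. Since $|\varphi|^2\le C\Psi$, for small $\sigma$ the terms with a factor $\sigma a$ are absorbed by half of $-c\sqrt\sigma\,a|\varphi|^2\Psi$. The part $C\sqrt\sigma|F|^2$ of $C\sqrt\sigma\,a$ is absorbed by $-c|F|^2$. Finally, $a|\varphi|^2\Psi\ge|e|^2$. Thus
\begin{equation}\label{eq:driftrev}
\text{drift of }Z\le C\sigma^{-3/2}r_t^{-2}-c\sqrt\sigma\,|e|^2\qquad\text{in reviews.}
\end{equation}
In a sanction, $S$ is frozen and $v$ is bounded. The same estimates give
\begin{equation}\label{eq:driftsan}
\text{drift of }Z\le a\big(C|\varphi|^2-c\sqrt\sigma|\varphi|^4\big)\le Ca/\sqrt\sigma\le C\sigma^{3/2}\qquad\text{in sanctions.}
\end{equation}
Maximizing over $|\varphi|$ in the same way shows that $Z\ge U-C$. Also $Z(0)\le C$.

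\emph{Step 4: jumps.} If an entry of $S$ has modulus $w$, the corresponding entry of $D$ has the same sign and modulus at least $2r_t$. Moving it by $H\le r_t$ leaves $F$ unchanged and lowers $U$ by $\sigma H$. So $Z$ falls by at least $\sigma H$ at each trigger counted by $N_S$. If $q>1$, it also falls by $U(t_j)$ at each switch, because $\mu$ drops from $2$ to $1$. There are no other jumps.

Integrate \eqref{eq:driftrev} and \eqref{eq:driftsan}, localize, and use $Z\ge U-C$ with Fatou's lemma. This yields
\[
c\sqrt\sigma\,\E\int_0^T|e|^2dt+\sigma H\,\E N_S+\mathbf 1_{\{q>1\}}\sum_{j=1}^{J+1}\E U(t_j)
\le C+C\sigma^{-3/2}\mathcal I+C\sigma^{3/2}H\,\E N .
\]
Fix $\sigma$ so small that the last coefficient $C\sigma^{3/2}$ is at most $\sigma/2$. Lemma~\ref{lem:moments} gives $H\,\E N_x\le C\mathcal I$. Each term on the left is then at most $C\mathcal I$, and so is $H\,\E N$.

It remains to bound $\mathcal G$. If $q\le1$, then $\mathcal G\le2w\sum_j|\Gamma_j|_1\le CVr$. If $q>1$, then $r_{t_j}=r$ and
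\[
w|\Gamma_j|_1-\langle\Gamma_j,S(t_j)\rangle\le|\Gamma_j|_1\big(2r+|D(t_j)|_\infty\big)\le|\Gamma_j|_1\big(3r+U(t_j)/\sigma\big).
\]
Hence $\mathcal G\le C(Vr+\mathcal I)$, and \eqref{eq:budget} completes the proof.
\end{proof}

\subsection{Performance Analysis}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:plant} and~\ref{ass:types} hold. There are constants $\kappa,k_0,C_0,C$ such that, in the range \eqref{eq:range}, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item For every schedule in $\mathcal S(T,\omega,V)$ and every $\varepsilon\ge0$, every $\varepsilon$-best response satisfies
\[
\cD\le C(\cR+\varepsilon).
\]
The expected time spent in sanctions obeys the same bound.
\item If the teammate ignores the audit and plays $u_2=-K_2x$, then $\cD\le CT/w$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Insert the response of Lemma~\ref{lem:comply} into \eqref{eq:account}, and bound its sanction term by Lemma~\ref{lem:moments}. Its cost is at most $\mathcal C_*+C\cR$. For an $\varepsilon$-best response, \eqref{eq:floor} therefore gives
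\[
\mathcal C_*+c\,\cD-CHV\le\Cadv\le\mathcal C_*+C\cR+\varepsilon .
\]
Now use $HV\le C\cR$. The claim on sanction time follows from \eqref{eq:loss}, since $v=\kappa v_0$ in sanctions.

2) Lemma~\ref{lem:moments} applies with $e=0$. The drift of $|S|^2$ is at most $C|\varphi|^2$, and each trigger counted by $N_S$ lowers $|S|^2$ by at least $wH$. Hence $wH\,\E N_S\le CT$, and $\cD\le CH\,\E N\le CT/w$.
\end{proof}

The DM has many options beyond Algorithm~\ref{alg}. It could estimate the intention, reward the insider by moving the state, randomize its tests, or threaten unbounded sanctions. The next theorem covers all of them.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{ass:plant} and~\ref{ass:types} hold. There are constants $c,C_0>0$ such that, in the range \eqref{eq:range}, every policy admits a schedule in $\mathcal S(T,\omega,V)$ for which every $T^{-2}$-best response satisfies
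\[
\cD\ge c\,\cR .
\]
The schedule switches only on a grid that does not depend on the policy, and only $x_a$ varies, along a fixed line.
\end{theorem}

\begin{proof}
It suffices to treat $q\ge q_0$, for a large constant $q_0$. Indeed, if $q<q_0$, replace $\omega$ by $\omega'=q_0(T/V)^{2/3}>\omega$. This shrinks the class of schedules and preserves \eqref{eq:range} when $C_0\ge q_0^3$. The resulting bound is at least $cT/\omega'\ge c'V^{2/3}T^{1/3}\ge c'\cR$.

\emph{Step 1: a family of schedules.} Choose $e_0$ so that $b=B_2e_0$ is a unit vector, and let $p=-A_c^\top b$. Fix an interior point $\bar\theta=(\bar x,Q_a,R_a,\rho)$ of $\Theta$. For a real number $s$, let $\theta^s$ be obtained by replacing $\bar x$ with $\bar x-\frac s2Q_a^{-1}p$. Then $\ell_{\theta^s}=\ell_{\bar\theta}+s\,p^\top x$, up to a constant depending on $s$. Choose $c_0\in(0,1]$ such that $\theta^s\in\Theta$ for $|s|\le c_0$, and $\|\theta^s-\theta^{s'}\|\le|s-s'|/(2c_0)$.

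Divide $[0,T]$ into $\bar k=\lfloor T/\omega\rfloor$ blocks of length $L=T/\bar k\ge\omega\ge q\ge1$, and put
\[
\delta=c_0V\omega/T\le c_0,\qquad z=\delta^2L\ge c_0^2q^3,\qquad \Lambda=Lz^{-1/3}=z^{2/3}/\delta^2 .
\]
For $s\in[-\delta,\delta]^{\bar k}$, the schedule equal to $\theta^{s_k}$ on block $k$ belongs to $\mathcal S(T,\omega,V)$.

Let $Y_k=\int_{(k-1)L}^{kL}p^\top x\,dt$. With $\beta=b^\top W$ and $\alpha=b^\top(B_1v+B_2e)$, equation \eqref{eq:dev} gives
\begin{equation}\label{eq:Y}
Y_k=\big[\beta-b^\top x\big]_{(k-1)L}^{kL}+\int_{(k-1)L}^{kL}\alpha\,dt .
\end{equation}

\emph{Step 2: choice of the schedule.} Up to a term that does not depend on the response, the insider's optimal cost is
\[
\Upsilon(s)=\inf_{\text{responses}}\E\Big[\int_0^T\ell_{\bar\theta}\,dt+\sum_ks_kY_k\Big].
\]
This function is finite and concave on $\mathbb R^{\bar k}$, hence continuous. Let $s^*$ minimize
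\[
\Upsilon(s)+\tfrac12\Lambda|s|^2
\]
over $[-\delta,\delta]^{\bar k}$. We show that $s^*$ has the required property.

Put $\tau=1/T$, and fix a $\tau^2$-best response at $s^*$. Since $\cR\le T$, we may assume $\cD\le T$. Then \eqref{eq:iss} gives $(\E Y_k^2)^{1/2}\le CT$. Define
\[
\mathcal E_k=\E\int_{(k-1)L}^{kL}\alpha^2dt+\E|x((k-1)L)|^2+\E|x(kL)|^2 .
\]
By \eqref{eq:iss} and $L\ge1$,
\begin{equation}\label{eq:sumE}
\sum_k\mathcal E_k\le C(\cD+\bar k).
\end{equation}
We claim that $\mathcal E_k\ge c\log z$ for every $k$.

Suppose first that $|s_k^*|\ge\delta/2$. Compare $s^*$ with the point obtained by setting its $k$th coordinate to zero, using the same response. This gives
\[
\tfrac12\Lambda|s_k^*|^2\le\tau^2+|s_k^*|\,|\E Y_k| .
\]
Since $\Lambda|s_k^*|^2/4\ge z^{2/3}/16\ge\tau^2$, we get $|\E Y_k|\ge\Lambda\delta/8=\sqrt L\,z^{1/6}/8$. By \eqref{eq:Y}, $|\E Y_k|\le C\sqrt{L\mathcal E_k}$. Thus $\mathcal E_k\ge cz^{1/3}$, which proves the claim in this case.

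The claim is also clear if $\mathcal E_k\ge\Lambda$, because $\Lambda\ge z^{2/3}$. For the rest of the proof, assume $|s_k^*|<\delta/2$ and $\mathcal E_k<\Lambda$.

\emph{Step 3: two deviations that cancel in law.} Let $I$ be an interval in block $k$, and let $\gamma$ be the increment of $\beta$ over $I$ divided by $|I|^{1/2}$. We show that
\begin{equation}\label{eq:corr}
|\E[\gamma Y_k]|\le C\sqrt\Lambda .
\end{equation}
Choose $\iota\in\{-1,1\}$ with $\iota\,\E[\gamma Y_k]\le0$. Let $X_t=\int_0^t\zeta\,d\beta$, where $\zeta=\iota\tau|I|^{-1/2}\mathbf 1_I$ until $|X|$ reaches $\frac12$, and $\zeta=0$ afterwards. By Doob's inequality, this stopping occurs with probability at most $4\tau^2$. Hence $\E(X_T-\iota\tau\gamma)^2\le4\tau^4$, and
\begin{equation}\label{eq:XY}
\E[X_TY_k]\le-\tau|\E[\gamma Y_k]|+C\tau .
\end{equation}

Consider the two probability measures with densities $1\pm X_T$. By Girsanov's theorem, under them $x$ solves \eqref{eq:dev} with a new Brownian motion and with $e$ replaced by
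\[
e^\pm=e\pm\frac{\zeta}{1\pm X}\,e_0 .
\]
The seeds keep their joint law, and $u_1$ is the same functional as before. The insider can compute the original $W$, and thus $e^\pm$, from $x$, $u_1$ and its seed. So these are two responses to the same policy.

Since $\ell_{\bar\theta}$ is quadratic in $e$, the linear terms cancel in the average:
\[
\frac12\sum_\pm(1\pm X_t)\,\ell_{\bar\theta}(x,e^\pm)=\ell_{\bar\theta}(x,e)+\frac{\zeta^2}{1-X_t^2}\,e_0^\top R_{\bar\theta}e_0 .
\]
The last term has time integral at most $C\tau^2$. Let $\eta=\tau/\sqrt\Lambda\le\delta/2$, and let $s^\pm$ be $s^*$ with its $k$th coordinate shifted by $\pm\eta$. Use the response $e^\pm$ at $s^\pm$. Because $X$ is a martingale, we obtain
\[
\tfrac12\big(\Upsilon(s^+)+\Upsilon(s^-)\big)\le\Upsilon(s^*)+\tau^2+C\tau^2+\eta\,\E[X_TY_k].
\]
By the choice of $s^*$, the left side is at least $\Upsilon(s^*)-\frac12\Lambda\eta^2=\Upsilon(s^*)-\frac12\tau^2$. Insert \eqref{eq:XY} and divide by $\eta\tau=\tau^2/\sqrt\Lambda$. As $\Lambda\ge1$, this proves \eqref{eq:corr}.

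\emph{Step 4: the cost of canceling noise.} Inequality \eqref{eq:corr} says that the inputs must cancel most of the noise in \eqref{eq:Y} on all time scales well above $\Lambda$. Each dyadic scale costs a fixed amount of energy.

To see this, let $C_1$ be a large constant, and consider the integers $i$ with $C_1\Lambda\le2^i\le L/2$. There are at least $\frac13\log_2z-C$ of them. Let $\gamma_i$ be the normalized increment of $\beta$ over $[kL-2^{i+1},kL-2^i]$. These variables are orthonormal, and $\gamma_i$ is independent of the history up to $kL-2^{i+1}$. By \eqref{eq:Y},
\[
\E[\gamma_iY_k]=2^{i/2}+\int_{kL-2^{i+1}}^{kL}\E[\gamma_i\alpha(t)]\,dt-\E[\gamma_i\,b^\top x(kL)] .
\]
The last term has modulus at most $\sqrt{\mathcal E_k}\le\sqrt\Lambda$. By \eqref{eq:corr}, the integral therefore has modulus at least $2^{i/2}/2$ when $C_1$ is large. The Cauchy--Schwarz inequality gives
\[
\int_{(k-1)L}^{kL}\big(\E[\gamma_i\alpha(t)]\big)^2dt\ge\frac18 .
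\]
Sum over $i$ and apply Bessel's inequality at each $t$. The result is $\mathcal E_k\ge\frac18(\frac13\log_2z-C)$, which proves the claim for large $q_0$.

Finally, \eqref{eq:sumE} gives $\cD\ge\bar k(c\log z-C)$. Since $\bar k\ge T/(2\omega)$ and $z\ge c_0^2q^3$, this is at least $c'\cR$ when $q_0$ is large.
\end{proof}

Define the \emph{minimax loss} as the infimum over policies of the supremum of $\cD$ over schedules and their $\varepsilon$-best responses, for any fixed $\varepsilon\in(0,1]$.

\begin{corollary}\label{cor}
Under Assumptions~\ref{ass:plant} and~\ref{ass:types} and in the range \eqref{eq:range}, the minimax loss on $\mathcal S(T,\omega,V)$ lies between $c\cR$ and $C\cR$. In particular, it has the order
\begin{enumerate}
\item $\log T$ for a fixed unknown intention and $T\ge C_0$;
\item $(T/\omega)\log\omega$ for arbitrary jumps with dwell time $\omega\in[C_0,T]$;
\item $V^{2/3}T^{1/3}$ for variation at most $V\in[1,T/C_0]$ and no dwell-time constraint.
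\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For 1), take $\omega=T$ and $V=1$. For 2), take $V=T/\omega$. For 3), let $\omega\downarrow0$, and note that Algorithm~\ref{alg} does not depend on $\omega$ once $q\le1$.
\end{proof}

\section{A Lane-Change Example}

We illustrate the results analytically on the two-vehicle scenario of~\cite{xu26}. Let the state consist of the spacing error and the speed errors of the leader (the DM) and the follower (the insider). With accelerations as inputs,
\[
A=\begin{bmatrix}0&1&-1\\0&0&0\\0&0&0\end{bmatrix},\qquad
B_1=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad
B_2=\begin{bmatrix}0\\0\\1\end{bmatrix},
\]
and Assumption~\ref{ass:plant} holds. The ledger has four entries. They integrate the follower's unexplained acceleration against the three state errors and against the constant one. The sign of $v_0$ is free, so the leader can sanction by adding forward acceleration.

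Suppose that the follower changes its preferred spacing and weights arbitrarily within $\Theta$, with a large dwell time $\omega$, and responds optimally. By Theorem~\ref{thm:upper}, the loss per unit time and the expected fraction of time in sanctions are both $O(\omega^{-1}\log\omega)$. By Theorem~\ref{thm:lower}, no policy of the leader improves the order of the worst-case loss. These are bounds on expected cost, and they do not exclude collisions.

\section{Concluding Remarks}

For a noisy linear--quadratic team, we determined up to constant factors the loss that a rational insider with an unknown switching objective can force on a committed DM. The loss per unit time tends to zero as $V/T\to0$, whereas an accommodating learner keeps a positive loss per unit time even against almost every fixed intention.

The guarantee requires a known plant, known bounds $\Theta$, $\omega$ and $V$, and an insider that approximately minimizes its undiscounted cost. Algorithm~\ref{alg} does not mitigate an insider that keeps a hostile feedback regardless of sanctions, which is the case studied in~\cite{xu26}. Proposition~\ref{prop:learn} shows that one policy cannot both converge to the team-cost best reply against such insiders and achieve sublinear loss against all rational ones. The optimal compromise between these two goals remains open, as do the exact constants and teams with several insiders.

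\end{document}
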